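# PSEUDOMONOTONE EQUILIBRIUM PROBLEMS ON COMPACT SETS HAVE MINIMAX MODELS WITH THE SHARP LOSS ONE HALF

Claude

*Autonomous unpublished manuscript*

**RESUMO**

Mostramos que todo problema de equilíbrio pseudomonótono com solução, definido em um convexo compacto, admite um jogo simétrico côncavo-convexo de soma zero que preserva a metade exterior de cada corte dado por um subgradiente de Gutiérrez. A constante 1/2 é ótima, mesmo no plano. Com três ou mais bens, 1/2 é também o limiar de eficiência de Afriat que o axioma fraco garante para preferências estritamente convexas, não necessariamente transitivas, contínuas no ortante aberto.

**PALAVRAS CHAVE.** Problema de Equilíbrio, Pseudomonotonia, Subdiferencial Inferior, Axioma Fraco.

**ABSTRACT**

We show that every solvable pseudomonotone equilibrium problem on a compact convex set admits a concave-convex symmetric zero-sum game that keeps the outer half of every cut given by a Gutiérrez subgradient. The constant 1/2 is optimal, even in the plane and even among quasiconcave-quasiconvex games. In dimension at least three, the typical (in the sense of Baire) continuous strictly pseudomonotone operator approaches this worst case inside every open set. The same constant gives a sharp quantitative form of a conjecture of Kihlstrom, Mas-Colell and Sonnenschein. Every demand function satisfying the weak axiom is rationalized, at each Afriat efficiency below 1/2, by a complete strictly convex preference that is continuous on positive bundles. With three or more goods, the typical continuous one is not so rationalized at any efficiency above 1/2.

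**KEYWORDS.** Equilibrium Problem, Pseudomonotonicity, Lower Subdifferential, Weak Axiom.

## 1. Introduction

Fix a nonempty compact convex set $C\subset\mathbb R^n$ and a bifunction $f:C\times\mathbb R^n\to\mathbb R$ that vanishes on the diagonal. The associated *equilibrium problem* is

$$(EP)\qquad \text{find } x^*\in C \text{ with } f(x^*,y)\ge 0 \text{ for all } y\in C. \tag{1}$$

Cruz Neto et al (n.d.) solve (EP) by a projected subgradient method when $f$ is pseudomonotone and $f(x,\cdot)$ is Lipschitz and essentially quasiconvex, under assumptions recalled in Section 3. See also Yen and Muu (2019). Their method sees $f$ only through lower subgradients $\eta$ of $f(x,\cdot)$ at $x$. Each of these gives a *cut*: $x$ is better than every $y$ with $\langle\eta,y-x\rangle>0$.

We ask how much of this information can be carried by a minimax problem. For monotone operators all of it can, by the skew-symmetric saddle functions of Krauss (1985). For cyclically quasimonotone operators there is a quasiconvex potential, see De Pascale and Pegon (2026). We prove that for pseudomonotone problems the answer is one half.

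- If (EP) has a solution, then a concave-convex game keeps all the cuts, once each is moved halfway to the far side of $C$ (Theorem 1).
- No smaller displacement suffices in general, even for quasiconcave-quasiconvex games on a triangle (Theorem 2).
- For $n\ge3$, the typical continuous strictly pseudomonotone operator has such triangles in every open set (Theorem 3).

The same question has a long history in consumer theory. Kihlstrom et al (1976) conjectured that demand satisfying the weak axiom of revealed preference comes from the convex nontransitive consumer of Shafer (1974). Quah (2006) obtained a rationalization in a wider class of preferences, and John (2001) characterized concave rationalizability by a stronger axiom. Aguiar et al (2025) refuted the conjecture for finite data sets, by an example that leaves demand empty at some other budget. We know of no earlier bound on how far the weak axiom can be from convex rationality.

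Measured by the efficiency index of Afriat (1973), the answer is again one half. The index is at least $1/2$ for every weak axiom demand function, and for every market of such consumers with fixed income shares (Theorem 4). With at least three goods it equals $1/2$ for the typical continuous weak axiom demand function (Theorem 5).

Section 2 collects definitions and basic facts. Section 3 constructs the game and proves its optimality. Section 4 treats demand functions.

## 2. Preliminaries

We begin with the subdifferential used by Cruz Neto et al (n.d.), a variant of that of Plastria (1985).

**Definition 1** *The Gutiérrez subdifferential of $f(x,\cdot)$ at $x\in C$ is*

$$\partial_2^Gf(x,x)=\{\eta\in\mathbb R^n:\ f(x,y)\le0\implies\langle\eta,y-x\rangle\le f(x,y)\}.$$

*The depth of $\eta$ at $x$ is $\sigma(x,\eta)=\max_{y\in C}\langle\eta,y-x\rangle$.*

**Definition 2** *Let $\theta\in[0,1]$. A $\theta$-model of (EP) is a function $g:C\times C\to\mathbb R$ that is skew-symmetric ($g(x,y)=-g(y,x)$), is quasiconvex in $y$, and satisfies*

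$$\langle\eta,y-x\rangle>\theta\,\sigma(x,\eta)\implies g(x,y)>0\qquad\big(x,y\in C,\ \eta\in\partial_2^Gf(x,x)\big). \tag{2}$$

*A point $\bar x\in C$ is an optimal strategy if $g(\bar x,\cdot)\ge0$ on $C$.*

Thus a model is a symmetric zero-sum game, and $\theta$ is its loss. A $0$-model keeps every cut, while (2) is vacuous for $\theta=1$.

Our examples have the form $f_T(x,y)=\langle T(x),y-x\rangle$, for which $T(x)\in\partial_2^Gf_T(x,x)$.

**Definition 3** *An operator $T$ is strictly pseudomonotone if $f_T(x,y)\ge0$ and $f_T(y,x)\ge0$ imply $x=y$. For a set-valued operator this is required of all choices of values. An operator is regular if it is $C^1$ and $\langle DT(x)v,v\rangle>0$ whenever $v\neq0$ and $\langle T(x),v\rangle=0$.*

The next criterion is classical, see Kihlstrom et al (1976) and Crouzeix and Ferland (1996).

**Proposition 1** *Let $T$ be continuous on a convex set. Suppose that near each point $T$ is either strictly pseudomonotone or a positive multiple of a regular operator. Then $T$ is strictly pseudomonotone.*

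**Proof:** For $x\ne y$ put $\varphi(t)=\langle T(x+t(y-x)),y-x\rangle$. By hypothesis, $\varphi$ is negative just before each of its zeros and positive just after it. If $\varphi(0)\ge0\ge\varphi(1)$, then $\varphi$ has a first zero in $(0,1]$ and is positive just before it, which is impossible. ■

We now introduce the obstruction to a model. Indices are taken modulo 4.

**Definition 4** *Points $z_1,\dots,z_4$ form a $\theta$-pinwheel of $T$ if*

$$f_T\Big(z_k,\frac{z_{k-1}+z_{k+1}}2\Big)>\theta\max_jf_T(z_k,z_j),\qquad k=1,\dots,4. \tag{3}$$

**Lemma 1** *If (3) holds, then the problem of $f_T$ on $\operatorname{conv}\{z_1,\dots,z_4\}$ has no $\theta$-model.*

**Proof:** Put $x=(z_1+z_3)/2$ and $y=(z_2+z_4)/2$. A model has $g(y,z_1)<0$ and $g(y,z_3)<0$, hence $g(y,x)<0$. In the same way $g(x,y)<0$, contrary to skew-symmetry. ■

Pinwheels persist under uniformly small perturbations of $T$. Pinwheels and strict pseudomonotonicity are unaffected when $T$ is multiplied by a positive function. They are also preserved, as is regularity, by an affine change of variables, under which $T$ becomes $A^\top T(Az+b)$.

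**Proposition 2** *A finite concave-convex function on a product of relatively open convex sets is continuous.*

**Proof:** This is Theorem 35.1 of Rockafellar (1970). ■

## 3. The Model and Its Optimality

The convergence theorem of Cruz Neto et al (n.d.) rests on four assumptions.

**A1.** The set $S^*$ of solutions of (EP) is nonempty.

**A2.** For $x,y\in C$, $f(x,y)\ge0$ implies $f(y,x)\le0$ (pseudomonotonicity).

**A3.** If $x^*\in S^*$, $x\in C$ and $f(x,x^*)=f(x^*,x)=0$, then $x\in S^*$.

**A4.** Each $f(\cdot,y)$, $y\in C$, is upper semicontinuous.

**Remark 1** The construction needs only A1 and A2. If $T$ is continuous and strictly pseudomonotone, then $f_T$ has exactly one solution on each nonempty compact convex set, satisfies A1–A4, and is affine in $y$. Our lower bounds therefore hold within the class treated by that method.

### 3.1. Construction of the Model

The following lemma uses a convexification in the manner of Krauss (1985) and John (2001).

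**Lemma 2** *Let $X$ be convex and $\theta\in[0,1/2]$. Let $\mathcal D$ be a set of pairs $(x,a)$, where $x\in X$ and $a:X\to(-\infty,1]$ is convex, such that*

$$a(x')+a'(x)\le2\theta\qquad\text{for all }(x,a),(x',a')\in\mathcal D. \tag{4}$$

*Then there is a bounded skew-symmetric concave-convex function $g$ on $X\times X$ with $g(x,y)\ge2(a(y)-\theta)$ for all $(x,a)\in\mathcal D$ and $y\in X$.*

**Proof:** Add to $\mathcal D$, at every $x\in X$, the constant function $2\theta-1$. This preserves (4). Define

$$m(x,y)=\sup\Big\{\sum_i\lambda_ia_i(y):\ (x_i,a_i)\in\mathcal D,\ \sum_i\lambda_ix_i=x\Big\},$$

where the supremum is over finite convex combinations. Then $2\theta-1\le m\le1$. The function $m$ is convex in $y$, being a supremum of convex functions. It is concave in $x$, because representations of two points can be mixed.

If $x=\sum\lambda_ix_i$ and $y=\sum\mu_jy_j$ with $(x_i,a_i),(y_j,b_j)\in\mathcal D$, then

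$$\sum_i\lambda_ia_i(y)+\sum_j\mu_jb_j(x)\le\sum_{i,j}\lambda_i\mu_j\big(a_i(y_j)+b_j(x_i)\big)\le2\theta .$$

Hence $m(x,y)+m(y,x)\le2\theta$. The function $g(x,y)=m(x,y)-m(y,x)$ is therefore at least $2m(x,y)-2\theta$, and it has the stated properties. ■

Dividing each cut by its depth turns the ordinal condition A2 into the linear inequality (4).

**Theorem 1** *Assume A1 and A2. Then (EP) has a bounded concave-convex $\frac12$-model, continuous on $\operatorname{ri}C\times\operatorname{ri}C$, whose set of optimal strategies is the closed convex hull $Z$ of $S^*$.*

**Proof:** For each $x\in C$ and each $\eta\in\partial^G_2f(x,x)$ of positive depth, put in $\mathcal D$ the pair $(x,a)$ with

$$a(y)=\langle\eta,y-x\rangle/\sigma(x,\eta)\le1 .$$

Take two such pairs. If $a(x')>0$, then $f(x,x')>0$ by Definition 1. So $f(x',x)\le0$ by A2, and $a'(x)\le0$. In all cases $a(x')+a'(x)\le1$.

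Add also the pairs $(x^*,a^*)$ with $x^*\in Z$ and

$$a^*(y)=\frac12+\frac{\operatorname{dist}(y,Z)}{2(1+\operatorname{diam}C)} .$$

By A2, each function $a$ of the first kind is nonpositive on $S^*$, hence on $Z$. Moreover $a^*=1/2$ on $Z$. So (4) holds with $\theta=1/2$.

The function $g$ of Lemma 2 satisfies (2), which is vacuous for subgradients of depth zero. For $x^*\in Z$ we have $g(x^*,y)\ge2a^*(y)-1$. This bound is nonnegative, and it is positive for $y\notin Z$. Thus the optimal strategies are exactly the points of $Z$. Continuity follows from Proposition 2. ■

### 3.2. Optimality of the Constant

The extremal problem is a rotation, modified in one quadrant. For $z=(s,t)\in\mathbb R^2$ put

$$Jz=(-t,s),\qquad\mu(z)=Ns_+^2(t-1)_+^2,\qquad M(z)=\kappa z+Jz+\mu(z)e_2, \tag{5}$$

where $s_+=\max\{s,0\}$, $e_2=(0,1)$, $N\ge0$ and $0<\kappa\le1/3$.

**Theorem 2** *The operator $M$ is regular on the disc $\|z\|\le3$. For each $\theta\in[0,1/2)$ there are $N$ and $\kappa$ for which $M$ has a $\theta$-pinwheel of four distinct points. Their convex hull is a triangle $C$ that contains $0$ and lies in the disc $\|z\|<2$. The problem of $f_M$ on $C$ satisfies A1–A4 and has no $\theta$-model.*

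**Proof:** We have $\langle DM(z)v,v\rangle=\kappa\|v\|^2+v_2\langle\nabla\mu(z),v\rangle$. Where $\nabla\mu\ne0$ we have $s>0$ and $t>1$, so the first component of $M$ is negative and the second is positive. A nonzero vector orthogonal to $M$ then has two components of the same sign. Since $\nabla\mu\ge0$, it follows that $v_2\langle\nabla\mu,v\rangle\ge0$. Hence $M$ is regular.

For small $\varepsilon>0$ take

$$z_1=(1,1),\quad z_2=(\varepsilon^3,1+\varepsilon^2),\quad z_3=(0,1+\varepsilon),\quad z_4=(-\varepsilon^2,-\varepsilon).$$

The determinants of $(z_1,z_3)$, $(z_3,z_4)$ and $(z_4,z_1)$ are positive, so $C=\operatorname{conv}\{z_1,z_3,z_4\}$ contains $0$. It also contains

$$z_2=\varepsilon^3z_1+\frac{1+\varepsilon^2-\varepsilon^3}{1+\varepsilon}\,z_3,$$

because these coefficients have sum less than one.

Let $a_k=f_M(z_k,\cdot)/\max_Cf_M(z_k,\cdot)$. The function $\mu$ vanishes at $z_1,z_3,z_4$, and $\mu(z_2)=N\varepsilon^{10}$. As $\kappa\to0$ and $N\to\infty$, we get the following limits.

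| $k$ | $a_k(s,t)$ | $a_k(z_{k+1})$ | $a_k(z_{k-1})$ |
|---|---|---|---|
| 1 | $(t-s)/(1+\varepsilon)$ | $(1+\varepsilon^2-\varepsilon^3)/(1+\varepsilon)$ | $-\varepsilon(1-\varepsilon)/(1+\varepsilon)$ |
| 2 | $(t-1-\varepsilon^2)/(\varepsilon-\varepsilon^2)$ | $1$ | $-\varepsilon/(1-\varepsilon)$ |
| 3 | $-s/\varepsilon^2$ | $1$ | $-\varepsilon$ |
| 4 | $(s-\varepsilon t)/(1-\varepsilon)$ | $1$ | $-\varepsilon(1+\varepsilon)/(1-\varepsilon)$ |

In each row, the mean of the last two entries tends to $1/2$ as $\varepsilon\to0$. Choosing first $\varepsilon$, and then $N$ and $\kappa$, gives (3). The last assertion follows from Proposition 1, Remark 1 and Lemma 1. ■

### 3.3. Typical Problems

Let $n\ge3$ and let $C$ have nonempty interior. Denote by $\mathcal S$ the set of continuous strictly pseudomonotone operators $C\to\mathbb R^n$, with the uniform norm. We shall insert the planar example into an arbitrary member of $\mathcal S$. The first step is to connect the example to the identity.

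**Lemma 3** *Let $\theta\in[0,1/2)$. There are regular operators $M_\tau$ on $\mathbb R^2$, $0\le\tau\le1$, jointly $C^1$ in $(\tau,w)$, with $M_\tau(w)=w$ whenever $\tau=0$ or $\|w\|\ge1$, such that $M_1$ has a $\theta$-pinwheel spanning a triangle in the open unit disc.*

**Proof:** Take $\kappa$ and $\mu$ from Theorem 2, and consider

$$\kappa z+\chi(\|z\|)W(z),\qquad W(z)=\alpha Jz+\beta\mu(z)e_2 .$$

Here $\chi$ is smooth and nonincreasing, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. The pair $(\alpha,\beta)$ is a smooth function of $\tau$ that moves along the segments from $(0,0)$ to $(1,0)$ and then to $(1,1)$.

By Theorem 2, regularity needs checking only for $2\le\|z\|\le3$. A unit vector $v$ orthogonal to the operator satisfies $\kappa\langle z,v\rangle=-\chi\langle W,v\rangle$, so the quadratic form equals

$$\kappa+\chi\langle DWv,v\rangle+\frac{\chi|\chi'|}{\kappa\|z\|}\langle W,v\rangle^2. \tag{6}$$

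If $\beta=0$, the middle term vanishes and (6) is positive.

Now let $\alpha=1$. The operator $\kappa z+bW$ is regular on the annulus for $b=0$ and for $b=1$. By compactness there is $b_0>0$, independent of $\beta$, such that the first two terms of (6) have positive sum whenever $\chi\notin[b_0,1-b_0]$. Next, $\det(z,W)=\|z\|^2+\beta\mu s>0$ and $|\langle z,v\rangle|\le|\langle W,v\rangle|/\kappa$. Thus $|\langle W,v\rangle|$ is bounded away from zero, independently of $\chi$. So (6) is positive if $\chi$ is chosen steep enough wherever its value lies in $[b_0,1-b_0]$.

Finally, substitute $z=3w$ and divide by $3\kappa$. ■

A member of $\mathcal S$ need not be differentiable, and the sum of pseudomonotone operators need not be pseudomonotone. The next lemma nevertheless creates a smooth piece. It produces a line of corners and then rounds them.

**Lemma 4** *Let $T\in\mathcal S$ and let $U\subset C$ be nonempty and open. Arbitrarily close to $T$ there is $S\in\mathcal S$ with the following property. In suitable affine coordinates $(\omega,c)\in\mathbb R^{n-1}\times\mathbb R$ centered at a point of $U$, the operator $S$ is a positive multiple of $(\nabla F(\omega),-1)$ near the origin. Here $F$ is smooth, $F(0)=0$, $\nabla F(0)=0$ and $D^2F$ is positive definite.*

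**Proof:** After composing $T$ with a homothety close to the identity, we may assume that it is defined on a compact convex neighborhood $C'$ of $C$. Put the origin at the solution on $C'$, so that $\langle T(x),x\rangle>0$ for $x\ne0$. Fix $x_0\in U\setminus\{0\}$ and set

$$v(x)=\varepsilon\operatorname{dist}(x,\mathbb Rx_0),\qquad\hat x=\frac{x}{1-v(x)},\qquad\widetilde T(x)=T(\hat x)+\langle T(\hat x),\hat x\rangle\,\partial v(x).$$

For small $\varepsilon$, the map $\widetilde T$ is defined on a fixed convex neighborhood of $C$. It is upper semicontinuous, has compact convex values, and is uniformly close to $T$. For $u\in\widetilde T(x)$, the subgradient inequality for $v$ gives

$$\langle u,x'-x\rangle\le(1-v(x'))\,\langle T(\hat x),\hat x'-\hat x\rangle .$$

Since $x\mapsto\hat x$ is injective, $\widetilde T$ is strictly pseudomonotone.

Let $z\in C$ and let $\delta>0$ be small. By Kakutani's theorem, the variational inequality of $\widetilde T$ on the ball $\overline B(z,\delta)$ has a solution $x$. Writing $d=z-x$, this means that $u=\lambda d\in\widetilde T(x)$ for some $\lambda\ge0$, with $\|d\|=\delta$ if $\lambda>0$.

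Take a second such system, marked with primes, and suppose that $\langle d,z'-z\rangle\ge0$ and $\langle d',z-z'\rangle\ge0$. Then

$$\langle u,x'-x\rangle=\lambda\langle d,z'-z\rangle+\lambda\langle d,d-d'\rangle\ge0,$$

and likewise $\langle u',x-x'\rangle\ge0$. Hence $x=x'$ and $d-d'=z-z'$. Adding the two assumed inequalities now gives $z=z'$.

It follows that $d=d(z)$ is unique, continuous by the closed graph property, and strictly pseudomonotone. Put

$$S(z)=(\|T(z)\|+\delta)\,d(z)/\delta .$$

The vector $u$ is uniformly close to $T(z)$, and either $u=0$ or $d/\delta=u/\|u\|$. In both cases $S(z)$ is close to $T(z)$.

At $x=tx_0$, the set $\partial v(x)$ is the ball of radius $\varepsilon$ in $x_0^\perp$. Let $\nu_0=T(x_0)/\|T(x_0)\|$. Since $\langle\nu_0,x_0\rangle>0$, every unit vector $\nu$ near $\nu_0$ has a positive multiple in $\widetilde T(tx_0)$ for all $t$ near $1$. Therefore $d(tx_0+\delta\nu)=\delta\nu$.

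So, near $x_0+\delta\nu_0\in U$, the operator $S$ is an outer normal to the translates of one sphere along $x_0$. The coordinates $z=x_0+\delta\nu_0+\omega-cx_0$, with $\omega\in\nu_0^\perp$, give the required form. ■

**Lemma 5** *Let $S$ be as in Lemma 4 and $\theta\in[0,1/2)$. Then $S$ is a uniform limit of members of $\mathcal S$ that have a $\theta$-pinwheel spanning a triangle in $U$.*

**Proof:** By compactness, the operators of Lemma 3 satisfy

$$\langle DM_\tau(w)v,v\rangle+\tfrac K2\langle M_\tau(w),v\rangle^2\ge b\|v\|^2\qquad(\|w\|\le1) \tag{7}$$

for some $K,b>0$, as in Finsler's lemma.

We work in an arbitrarily small region

$$\Omega=\{(\omega,F(\omega)+r):\ \|\omega\|\le R,\ |r|\le7\}\subset U .$$

The units of $c$, and then those of $\omega$, are chosen so that $F\ge10$ for $\|\omega\|=R$ and $0\le F\le1$ for $\|\omega\|\le2$. Write $\omega=(w,y)\in\mathbb R^2\times\mathbb R^{n-3}$; the variable $y$ is absent when $n=3$.

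*Step 1: new level surfaces.* Let $\gamma$ be smooth and nondecreasing, equal to $-20$ for $r\le-6$ and to $0$ for $r\ge-5$. Put

$$\Psi(\omega,r)=\gamma(r)+\rho\|y\|^2+\varepsilon\exp\big(\Lambda r+K\|w\|^2/2\big).$$

We choose $\rho>0$ small, then $\Lambda\ge K$ large, then $\varepsilon>0$ small. In particular, $\Psi\le\gamma+1$ for $\|\omega\|\le R$ and $|r|\le7$.

Let $\psi$ be smooth and convex with $\psi(t)=|t|$ for $|t|\ge1$. Define the smoothed maximum

$$\Phi=\tfrac12\big(F+r+\Psi+\psi(F+r-\Psi)\big).$$

Then $\partial_r\Phi>0$ and $D^2_\omega\Phi$ is positive definite. Also $\Phi=F+r$ near $\|\omega\|=R$ and near $|r|=7$. Hence the graphs $c=\Phi(\omega,r)$ foliate $\Omega$.

Their normal field $Q=(\nabla_\omega\Phi,-1)$ has the direction of $S$ near $\partial\Omega$. It is regular, because a vector orthogonal to $Q$ is tangent to a graph, and on such vectors the quadratic form is $D_\omega^2\Phi$.

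*Step 2: insertion.* For $\|\omega\|\le2$ and $-5\le r\le-2$ we have $\Phi=\Psi$ and $\gamma=0$. In this part of $\Omega$ put

$$\xi=c-\rho\|y\|^2,\qquad V(y,c)=-\log\xi,\qquad u=\Lambda^{-1}\log(\xi/\varepsilon)=r+\frac{K\|w\|^2}{2\Lambda}.$$

There $Q=\xi\,(Kw,\nabla V)$. The box $\|w\|\le1$, $\|y\|\le1$, $-4\le u\le-3$ lies in the interior of this part, and $\xi\le\varepsilon$ on the box.

Fix a smooth function $\tau(y,u)$ with values in $[0,1]$, compactly supported in $\{\|y\|<1,\ -4<u<-3\}$, with $\tau(0,-7/2)=1$. In the box, replace $Q$ by $\xi\,(KM_{\tau(y,u)}(w),\nabla V)$. The resulting field is $C^1$.

To check regularity, drop the factor $\xi$. Let $(v,\dot y,\dot c)\neq0$ be orthogonal to the field, and denote derivatives along this vector by dots. The Hessian form of $V$ is

$$q^2=\Lambda^2\dot u^2+2\rho\|\dot y\|^2/\xi,$$

which vanishes only if $(\dot y,\dot c)=0$. Orthogonality reads $K\langle M_\tau,v\rangle=\Lambda\dot u$, so $q^2\ge K^2\langle M_\tau,v\rangle^2$. Moreover $|\dot\tau|\le\delta q$, where $\delta$ is as small as we wish when $\Lambda$ is large and $\varepsilon/\rho$ is small. With $A=\max\|\partial_\tau M_\tau\|$, inequality (7) gives

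$$K\langle DM_\tau v,v\rangle+q^2+K\dot\tau\langle\partial_\tau M_\tau,v\rangle\ \ge\ Kb\|v\|^2+\tfrac12q^2-KA\delta q\|v\|\ >\ 0 .$$

So the new $Q$ is regular. On the plane $y=0$, $u=-7/2$, its tangential part in the box is a positive multiple of $M_1$. This gives the pinwheel.

*Step 3: size of the change.* Return to the original coordinates. Replace $S$ by $\|S\|\,Q/\|Q\|$ in $\Omega$, and leave it unchanged elsewhere. The result belongs to $\mathcal S$ by Proposition 1.

The $\omega$-component of $Q$ differs from a point of the segment $[0,\nabla F(\omega)]$ by an amount that is small with $\rho$ and $\varepsilon$. Since $\nabla F(0)=0$ and $\Omega$ is arbitrarily small, the change in $S$ is uniformly small. ■

**Theorem 3** *Let $n\ge3$ and $\operatorname{int}C\neq\emptyset$. The space $\mathcal S$ is a Baire space, and every $T$ in a dense $G_\delta$ subset of it has the following property. For each $\theta\in[0,1/2)$, each nonempty open subset of $C$ contains a triangle on which the problem of $f_T$ has no $\theta$-model.*

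**Proof:** For each $j\in\mathbb N$, the condition that $\min\{f_T(x,y),f_T(y,x)\}<0$ whenever $\|x-y\|\ge1/j$ is open. So $\mathcal S$ is a $G_\delta$ subset of a Banach space, and hence a Baire space.

Given an open ball $U\subset C$ and $\theta<1/2$, consider the operators with a $\theta$-pinwheel spanning a triangle in $U$. They form an open subset of $\mathcal S$, which is dense by Lemmas 4 and 5. Intersect these sets over rational balls and rational $\theta$, and apply Lemma 1. ■

## 4. Demand Functions and the Weak Axiom

We normalize income to one. A *demand function* is a map $h:\mathbb R^n_{++}\to\mathbb R^n_+$ with $\langle p,h(p)\rangle=1$, and the demand at income $m$ is $h(p/m)$. The *weak axiom* states that $\langle p,h(q)\rangle\le1$ and $\langle q,h(p)\rangle\le1$ imply $h(p)=h(q)$. In particular it gives

$$\max\{\langle p,h(q)\rangle,\langle q,h(p)\rangle\}\ge1. \tag{8}$$

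A relation $\succeq$ on $\mathbb R^n_+$, with asymmetric part $\succ$, is *strictly convex* if $x\succeq y$, $x'\succeq y$ and $x\ne x'$ imply $\lambda x+(1-\lambda)x'\succ y$ for $0<\lambda<1$. Transitivity is not assumed.

**Definition 5** *A relation rationalizes $h$ at efficiency $e\in(0,1]$ if $h(p)\succeq y$ whenever $\langle p,y\rangle\le e$. The index $E(h)$ is the supremum of the efficiencies attained by complete, strictly convex, strictly monotone relations that are continuous (have closed graph) on $\mathbb R^n_{++}$.*

### 4.1. The Guaranteed Efficiency

**Theorem 4** *Let $h$ be a demand function satisfying the weak axiom.*

*i) $E(h)\ge1/2$.*

*ii) Suppose also that all income elasticities are at least $\alpha\in(0,1]$, in the sense that $h(p/m)\le m^\alpha h(p)$ for $0<m\le1$. Then*

$$E(h)\ge\tfrac12(1+\alpha)\,\alpha^{-\alpha/(1+\alpha)} .$$

*iii) The same bounds hold for the market demand $\sum_ih^i(p/m_i)$ of finitely many such consumers with fixed income shares $m_i>0$, $\sum m_i=1$.*

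**Proof:** Let $e_0$ be the asserted bound. We first show that

$$\langle p,h(q)\rangle+\langle q,h(p)\rangle\ge2e_0. \tag{9}$$

In case i) this follows from (8), because both terms are nonnegative.

In case ii), call the two terms $A$ and $B$. The minimum of $t+t^{-\alpha}$ over $t>0$ is $2e_0\le2$, so we may assume $A<1$. For $A<m\le1$, (8) applied to $p/m$ and $q$ gives $1\le\langle q,h(p/m)\rangle\le m^\alpha B$. Hence $A+B\ge A+A^{-\alpha}\ge2e_0$.

In case iii), apply (9) to $h^i$ at $p/m_i$ and $q/m_i$, multiply by $m_i$ and sum. This gives (9) for the market demand.

By (9), Lemma 2 applies on $X=\mathbb R^n_+$ to the pairs $(h(p),1-\langle p,\cdot\rangle)$, with $\theta=1-e_0$. It yields $g$ with $g(h(p),y)\ge2(e_0-\langle p,y\rangle)$. Each $g(\cdot,y)$ is concave and bounded on the orthant, hence nondecreasing.

Given $e<e_0$, put $u(x)=\frac1n\sum_ix_i/(1+x_i)$ and define

$$x\succeq y\iff g(x,y)+(e_0-e)\big(u(x)-u(y)\big)\ge0 .$$

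The defining function is skew-symmetric, and it is strictly concave and strictly increasing in $x$. It is continuous on positive bundles by Proposition 2. Since $0\le u<1$, it is positive at $(h(p),y)$ whenever $\langle p,y\rangle\le e$. ■

**Remark 2** For $\alpha=1/2$ the bound in ii) exceeds $0.94$. We do not claim that ii) is sharp for $\alpha<1$.

Continuity cannot be required on the boundary of the orthant when $e>1/n$. For $h_i(p)=1/(np_i)$ we would have $(1,t,\dots,t)\succeq(ne,0,\dots,0)$ for all $t>0$, and letting $t\to0$ contradicts strict monotonicity.

### 4.2. The Typical Efficiency

Let $\mathcal W$ be the set of continuous demand functions satisfying the weak axiom, with uniform convergence on compact sets. The following lemma produces members of $\mathcal W$ from correspondences.

**Lemma 6** *Let $H$ be a correspondence on $\mathbb R^n_{++}$ with closed graph and nonempty convex values $H(p)\subset\{x\ge0:\langle p,x\rangle=1\}$. Suppose that*

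$$\max\{\langle p,x'\rangle,\langle p',x\rangle\}\ge1\qquad\big(x\in H(p),\ x'\in H(p')\big). \tag{10}$$

*Then there are $h_\delta\in\mathcal W$ that converge to $H$ as $\delta\to0$, uniformly on each compact set on which $H$ is single-valued.*

**Proof:** Apply Kakutani's theorem, on the unit simplex, to

$$d\mapsto\Big\{x\big/\textstyle\sum_ix_i:\ x\in H(p+\delta d/\|d\|)\Big\}.$$

We obtain $x\in H(q)$ with $q=p+\delta x/\|x\|$. Put $\tilde x=x/\langle p,x\rangle$.

Take a second such system, marked with primes, and suppose that $\langle p,\tilde x'\rangle\le1$ and $\langle p',\tilde x\rangle\le1$. If $x$ and $x'$ are not proportional, then

$$\langle q,x'\rangle<\langle p,x'\rangle+\delta\|x'\|\le\langle p',x'\rangle+\delta\|x'\|=1 .$$

Likewise $\langle q',x\rangle<1$, contrary to (10). So $x$ and $x'$ are proportional, and the two assumed inequalities force $\tilde x=\tilde x'$.

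Therefore $h_\delta(p)=\tilde x$ is well defined and satisfies the weak axiom. For $p$ in a compact set and $\delta\le1$, the points $x$ are bounded and bounded away from zero. Continuity and convergence then follow from the closed graph of $H$. ■

**Theorem 5** *Let $n\ge3$. The space $\mathcal W$ is a Baire space, and $E(h)=1/2$ for every $h$ in a dense $G_\delta$ subset of it. For these $h$, no strictly convex relation attains an efficiency above $1/2$. In particular,*

$$\min_{h\in\mathcal W}E(h)=\tfrac12 .$$

**Proof:** Let $K_j$ be increasing compact sets that exhaust $\mathbb R^n_{++}$. In the completely metrizable space of continuous demand functions, $\mathcal W$ is defined by the countably many open conditions

$$\max\{\langle p,h(q)\rangle-1,\ \langle q,h(p)\rangle-1,\ 1/j-\|h(p)-h(q)\|\}>0\quad\text{on }K_j\times K_j .$$

So it is a Baire space. It is nonempty, since it contains the function of Remark 2.

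For $e\in(1/2,1)$, let $\mathcal W_e$ consist of those $h\in\mathcal W$ for which there are prices $p_1,\dots,p_4$ whose bundles $x_k=h(p_k)$ are distinct and satisfy

$$\Big\langle p_k,\frac{x_{k-1}+x_{k+1}}2\Big\rangle<e,\qquad k=1,\dots,4. \tag{11}$$

This set is open. A strictly convex relation rationalizing such an $h$ at efficiency $e$ would make each of $(x_1+x_3)/2$ and $(x_2+x_4)/2$ strictly preferred to the other, which is impossible. By Theorem 4, it suffices to prove that $\mathcal W_e$ is dense and to intersect over rational $e$.

*Step 1: three goods.* Choose $\theta<1/2$ and $\lambda\in(0,1)$ with $1-\lambda\theta<e$. Take $M$, $z_k$ and $a_k$ from Theorem 2. Identify its triangle with the unit simplex $\Delta\subset\mathbb R^3$ by barycentric coordinates, and let $o\in\Delta$ correspond to the solution $0$.

Our consumer first secures one unit of total consumption and only then cares about its composition, as in the subsistence model of Jensen and Miller (2008). For $q\in\mathbb R^3_{++}$ with $\langle q,o\rangle\ge1$, define $H_0(q)$ as follows.

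- If $\min_iq_i\ge1$, it is the set of maximizers of $\sum_ix_i$ on the budget set.
- If $\min_iq_i<1$, it consists of the unique solution of $f_M$ on $\Delta_q=\{x\in\Delta:\langle q,x\rangle\le1\}$.

In the second case the solution exhausts the budget. Otherwise it would solve the problem on all of $\Delta$ and so equal $o$, whereas $\langle q,o\rangle\ge1$. The solution is continuous in $q$, because $\Delta_q$ is. As $\min_iq_i$ increases to $1$, its limit points maximize $\sum_i x_i$. Hence $H_0$ has closed graph and convex values. Also $o\in H_0(q)$ when $\langle q,o\rangle=1$.

To verify (10), suppose that $\langle q,x'\rangle<1$ and $\langle q',x\rangle<1$. If $q$ is of the first kind, then $\sum x_i'<\sum x_i\le1$. So $q'$ is also of the first kind, and symmetry gives a contradiction. If both prices are of the second kind, strict pseudomonotonicity gives $x=x'$, contrary to $\langle q,x\rangle=1$.

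Define $q^k$ by $\langle q^k,\cdot\rangle=1-\lambda a_k$ on $\Delta$. Its least component is $1-\lambda>0$, and $\langle q^k,o\rangle>1$ because $a_k(o)<0$. Since $\Delta_{q^k}=\{a_k\ge0\}$, we get $H_0(q^k)=\{z_k\}$. By (3), these four observations satisfy (11).

*Step 2: insertion at low incomes.* Let $h\in\mathcal W$. For $\tau>0$ define $L:\mathbb R^3\to\mathbb R^n$ by $Lx=\tau(x_1,x_2,x_3,\dots,x_3)$, and set

$$H(p)=\begin{cases}L\,H_0(L^\top p),&\langle p,Lo\rangle\ge1,\\[2pt] \Big\{Lo+h\Big(\dfrac{p}{1-\langle p,Lo\rangle}\Big)\Big\},&\langle p,Lo\rangle<1.\end{cases}$$

The values are convex and exhaust the budget. The graph is closed, because the second expression tends to $Lo$ as $\langle p,Lo\rangle$ increases to $1$.

A bundle of the second branch dominates $Lo$, so it costs at least $1$ at every price of the first branch. Within each branch, (10) is inherited from $H_0$ or from $h$. Thus Lemma 6 applies.

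Since $L^\top$ maps $\mathbb R^n_{++}$ onto $\mathbb R^3_{++}$, there are four prices at which $H$ is single-valued, with distinct bundles satisfying (11). On any given compact set of prices, $H$ is single-valued and uniformly close to $h$ when $\tau$ is small. For small $\delta$, the function $h_\delta$ of Lemma 6 therefore belongs to $\mathcal W_e$ and is close to $h$ on that set. ■

## References

**Afriat, S.N.** (1973), On a system of inequalities in demand analysis: an extension of the classical method, *International Economic Review*, 14, 460-472.

**Aguiar, V.H., Hjertstrand, P., Serrano, R. and Evren, O.** (2025), A rationalization of the weak axiom of revealed preference, arXiv:1906.00296, version of November 2025.

**Crouzeix, J.-P. and Ferland, J.A.** (1996), Criteria for differentiable generalized monotone maps, *Mathematical Programming*, 75, 399-406.

**Cruz Neto, J.X., Santos, P.S.M., Scheimberg, S. and Souza, S.S.** (n.d.), A subgradient projected algorithm for nonconvex equilibrium problems.

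**De Pascale, L. and Pegon, P.** (2026), The quasi-convex Rockafellar theorem, arXiv:2610.20542.

**Jensen, R.T. and Miller, N.H.** (2008), Giffen behavior and subsistence consumption, *American Economic Review*, 98, 1553-1577.

**John, R.** (2001), The concave nontransitive consumer, *Journal of Global Optimization*, 20, 297-308.

**Kihlstrom, R., Mas-Colell, A. and Sonnenschein, H.** (1976), The demand theory of the weak axiom of revealed preference, *Econometrica*, 44, 971-978.

**Krauss, E.** (1985), A representation of arbitrary maximal monotone operators via subgradients of skew-symmetric saddle functions, *Nonlinear Analysis*, 9, 1381-1399.

**Plastria, F.** (1985), Lower subdifferentiable functions and their minimization by cutting planes, *Journal of Optimization Theory and Applications*, 46, 37-53.

**Quah, J.K.-H.** (2006), Weak axiomatic demand theory, *Economic Theory*, 29, 677-699.

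**Rockafellar, R.T.** (1970), *Convex Analysis*, Princeton University Press.

**Shafer, W.J.** (1974), The nontransitive consumer, *Econometrica*, 42, 913-919.

**Yen, L.H. and Muu, L.D.** (2019), A subgradient method for equilibrium problems involving quasiconvex bifunctions, arXiv:1911.00181.
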